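# A Square-Root Law for Black-box Gradient Estimation with Convex Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a gradient in $\mathbb R^D$ from $q$ exact directional derivatives, when a prior confines it to a known closed convex cone. The prior-guided random gradient-free (P-RGF) method exploits a prior by tuning the covariance of its random queries. We ask how much better any other estimator can be, in worst-case squared cosine similarity. We prove that if the best covariance achieves $\rho$ with one query, then no adaptive, nonlinear estimator achieves more than $O(\sqrt{q\rho})$ with $q$ queries. The constant is universal. For $\log\log D\lesssim q\le D$, the bound is attained up to a factor $\sqrt{\log\log D}$ when a surrogate supplies the signs of the gradient. In the same range, we show that the largest possible improvement over covariance tuning with $m$ surrogates is $D/(q+(D-m)_++\sqrt D)$, again up to a factor $O(\sqrt{\log\log D})$. In particular, it is always $O(\sqrt m)$.

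## 1 Introduction

A query-based adversarial attack must estimate a gradient from far fewer queries than there are input coordinates. Without side information, $q$ queries in dimension $D$ give a squared cosine similarity of order $q/D$. Progress therefore depends on priors [2].

Cheng, Dong, Pang, Su and Zhu [1] proposed a general way to use a prior. They showed that the loss of the random gradient-free (RGF) estimator depends on its sampling distribution only through a covariance matrix, and they biased this matrix towards a surrogate gradient. Later work improved the way the answers are combined [5, 6, 7]. However, the framework of [1] asks for the best of *all* estimators, and these analyses do not say how much is lost by only tuning a covariance.

For arbitrary priors the loss can be of order $D$. If the gradient is known to have one nonzero coordinate, two queries recover it exactly, while two RGF queries achieve $O(1/D)$. But transfer-based priors have more structure. The statement "a step computed on the surrogate earns a given fraction of the white-box first-order gain" defines a convex cone, in any norm. So does any conjunction of such statements.

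In this paper, we prove a **square-root law** for all closed convex cones. If the best covariance achieves $\rho$ with one query, every estimator achieves $O(\sqrt{q\rho})$ with $q$ queries (Theorem 1). We then give an adaptive estimator which shows that the square root is necessary. It needs at least a constant times $\log\log D$ queries. When the surrogate supplies the signs of the gradient, it achieves order $\sqrt{q/(D\log\log D)}$, whereas P-RGF achieves $O(q/D)$ in the worst case (Theorem 2). Finally, we determine the largest improvement for an ensemble of $m$ surrogates, up to a factor $\sqrt{\log\log D}$ (Theorem 3). It is constant for $m\le D/2$, and it can approach $\sqrt D$ as $m$ approaches $D$.

## 2 Background

In this section, we describe the query model and the closest earlier work.

### 2.1 Adversarial setup

Let $g=\nabla_xf(x,y)\neq0$ be the gradient of the target loss, and let $\bar g=g/\|g\|$. Unmarked norms are Euclidean. A query $u$ returns $u^\top g$ exactly. This is the limit of finite differences analyzed in [1, 6]. Our impossibility results also cover loss queries at arbitrary points, since the loss may be linear.

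Throughout, $D\ge2$, $1\le q\le D$ and $\ell=\log\log(16D)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.2 Prior-guided estimators

The RGF estimator [3] is $\hat g=\frac1q\sum_i(u_i^\top g)u_i$, where the $u_i$ are i.i.d. unit vectors. P-RGF [1] and guided evolution strategies [4] bias $\mathbf C=\mathbb E[u_iu_i^\top]$ towards surrogate gradients. Meier et al. [5] and Cheng, Wu and Zhu [6] instead project $g$ onto the queried subspace. Their optimality statements take that subspace as given, and do not limit what an adaptive choice of subspace can achieve. Ryabchenko, Qian and Mou [8] use directional hints for variance reduction during optimization.

### 2.3 Adaptive linear measurements

Krieg, Novak and Ullrich [9] compare adaptive and nonadaptive recovery errors on convex sets, up to factors polynomial in the number of measurements. For a black-box attack, the relative error is typically close to one, and the quantity of interest is its small distance from one. A multiplicative comparison of errors does not control that distance.

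Lower bounds for adaptive sparse recovery [11, 12] use Gaussian noise in the signal or in the answers. Here the answers are exact, and adding Gaussian noise to the gradient can take it out of the cone.

Our estimator combines two known tools: the one-sparse recovery method of Indyk, Price and Woodruff [10], and precision sampling [13]. The main technical contribution is the matching impossibility result.

## 3 Methodology

We first define the benchmarks, then state the square-root law, and then give the search procedure that nearly attains it.

### 3.1 Gradient estimation framework

The loss in [1] is $L(\hat g)=\min_{b\ge0}\mathbb E\|g-b\hat g\|^2$. We work with the corresponding *gain*

$$
G(\hat g,g)=1-\frac{L(\hat g)}{\|g\|^2}=\frac{(\mathbb E[\bar g^\top\hat g])_+^2}{\mathbb E\|\hat g\|^2}\le\mathbb E\cos^2(\hat g,g). \tag{1}
$$

The inequality is Cauchy–Schwarz. The gain is zero if $\mathbb E\|\hat g\|^2\in\{0,\infty\}$, and the zero vector has cosine zero. If $\hat g=Pg$ for a random orthogonal projector $P$, possibly dependent on $g$, both sides of (1) equal $\mathbb E\|P\bar g\|^2$. We prove our upper bounds for the right side and our lower bounds for the left side, so they hold for both measures.

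A *convex prior* is a closed convex cone $K\neq\{0\}$ that is known to contain $g$. We compare three values.

**All estimators.** Let $\mathrm{OPT}_q(K)$ be the supremum of $\inf_{g\in K\setminus\{0\}}G(\hat g,g)$ over all measurable randomized algorithms that make at most $q$ adaptive queries.

**Covariance tuning.** By Theorem 1 of [1], the best RGF estimator achieves

$$
\mathrm{RGF}_q(K)=\sup_{\mathbf C\succeq0,\ \operatorname{tr}\mathbf C=1}\ \inf_{g\in K,\ \|g\|=1}\frac{(g^\top\mathbf Cg)^2}{(1-\frac1q)g^\top\mathbf C^2g+\frac1qg^\top\mathbf Cg},
$$

with $0/0=0$. Its one-query value is

$$
\rho(K)=\mathrm{RGF}_1(K)=\max_{\mathbf C}\min_{g\in K,\ \|g\|=1}g^\top\mathbf Cg.
$$

The inequality $\mathbf C^2\preceq\mathbf C$ and the choice $\mathbf C=\mathbf I/D$ give

$$
\mathrm{RGF}_q(K)\ge\max\{\rho(K),\ q/(2D)\}. \tag{2}
$$

**Oblivious estimators.** Call an estimator *oblivious* if its output lies in a random subspace $E$ of dimension at most $q+1$ whose law does not depend on $g$. Its worst-case gain is at most

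$$
\mathrm{OBL}_q(K)=\sup_{\text{law of }E}\ \inf_{g\in K\setminus\{0\}}\mathbb E\|P_E\bar g\|^2.
$$

In particular, $\mathrm{RGF}_q\le\mathrm{OBL}_q$. The class includes P-RGF with its *estimated* coefficient $\lambda^*$, because its output lies in the span of the transfer gradient and the random vectors. It also includes the averaging method of [1], and the projection estimators of [5, 6] with given prior directions.

### 3.2 The square-root law

**Theorem 1.** (Proof in Appendix A.2–A.4) *For every convex prior $K$ and every $q\ge1$,*

$$
\mathrm{OPT}_q(K)\lesssim\sqrt{q\,\rho(K)}.
$$

*Consequently, for $q\le D$,*

$$
\mathrm{OPT}_q(K)\lesssim\min\{\sqrt D,\ D/q\}\cdot\mathrm{RGF}_q(K).
$$

The proof has three steps. First, $K$ contains about $1/\rho(K)$ unit vectors that form a matrix of norm at most 2. By convexity, $K$ contains all their nonnegative combinations. Second, exact adaptive queries change the second moments of independent half-Gaussian coefficients by only $O(q)$ in total. Third, we multiply these coefficients by random scales spanning many orders of magnitude. The second moments determine the derivative of the likelihood with respect to the scales, so most of the large coefficients remain hidden.

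**Remark.** Suppose an $\ell_2$ attack on linear losses must earn, in expectation, a fraction $\gamma$ of the white-box increase for every $g\in K$. Theorem 1 shows that it needs $q\gtrsim\gamma^4/\rho(K)$. An oblivious attack needs $q+1\ge\gamma^2/\rho(K)$, by (7) below. Theorem 2 shows that the fourth power is correct.

### 3.3 Adaptive coordinate search

For the priors in Section 4, a gradient with large $\ell_1$ norm correlates with a known direction. A gradient with small $\ell_1$ norm has large coordinates, which Algorithm 1 finds.

Fix a sufficiently small universal $\varepsilon_0>0$. Put $\varepsilon_{t+1}=\varepsilon_t^{9/8}$ and $\eta_t=\varepsilon_t^{1/4}$. Let $t_*=O(\ell)$ be the first index with $\eta_{t_*}\le1/(16D)$.

> **Algorithm 1: Adaptive coordinate search**
>
> **Input:** Linear query access to $y\in\mathbb R^n$, where $n\le D$; number of trials $r$.
>
> **Output:** A set $S$ and the values $y_i$ for $i\in S$.
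>
> Start with $S=\emptyset$, and run $r$ independent trials of the following steps.
>
> 1. Draw independent uniform $U_j\in(0,1)$. Write $z_j=y_j/U_j$, and set $J=\{1,\dots,n\}$.
> 2. For $t=0,\dots,t_*$:
>    - Draw independent uniform signs $\zeta_j$ and uniform $h_j\in[0,1]$.
>    - Query $a=\sum_{j\in J}\zeta_jz_j$ and $b=\sum_{j\in J}\zeta_jh_jz_j$.
>    - Replace $J$ by $\{j\in J:|b-h_ja|\le\eta_t|a|\}$.
> 3. If $J=\{i\}$, query $y_i$ and add $i$ to $S$.

**Proposition 1.** (Proof in Appendix A.5) *Algorithm 1 makes $O(r\ell)$ queries in $O(\ell)$ parallel rounds. For every $y\ne0$,*

$$
\mathbb E\|y_S\|^2\gtrsim\|y\|^2\min\left\{1,\ \frac{r\|y\|^2}{\|y\|_1^2}\right\}.
$$

## 4 Results for transfer-based priors

In this section, we apply these tools to two families of priors. Below, $c_0$ is a sufficiently large universal constant.

### 4.1 A single surrogate

Let $s\in\{\pm1\}^D$ be the sign vector of the transfer gradient. Suppose that the transferred $\ell_\infty$ step earns at least a fraction $\beta\in[0,1]$ of the white-box first-order gain. This defines the prior

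$$
K_\beta=\{g:\ s^\top g\ge\beta\|g\|_1\}.
$$

For $\beta=1$, the surrogate supplies all the signs of $g$.

**Theorem 2.** (Proof in Appendix A.6) *For $\beta\in[0,1]$ and $c_0\ell\le q\le D$,*

$$
\beta\sqrt{\frac q{D\ell}}+\frac qD\ \lesssim\ \mathrm{OPT}_q(K_\beta)\ \lesssim\ \beta\sqrt{\frac qD}+\frac qD,
$$

*whereas $\mathrm{RGF}_q(K_\beta)\asymp\mathrm{OBL}_q(K_\beta)\asymp q/D$.*

Thus this prior does not improve the worst-case order of any oblivious estimator, while it can improve that of an adaptive estimator polynomially. Since $\rho(K_1)=1/D$, Theorem 1 is tight up to $\sqrt\ell$.

### 4.2 An ensemble of surrogates

Given unit transfer gradients $v_1,\dots,v_m$ and known thresholds $\alpha_j\ge0$, consider

$$
K=\{g:\ v_j^\top g\ge\alpha_j\|g\|\text{ for all }j\}. \tag{3}
$$

The case $m=1$ is the transfer-based prior of [1], with a known lower bound on the cosine. Let $\Gamma(D,m,q)$ be the supremum of $\mathrm{OPT}_q(K)/\mathrm{RGF}_q(K)$ over nonzero cones of this form.

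**Theorem 3.** (Proof in Appendix A.7) *For $m\ge1$ and $c_0\ell\le q\le D$,*

$$
\frac D{q+(D-m)_++\sqrt{D\ell}}\ \lesssim\ \Gamma(D,m,q)\ \lesssim\ \frac D{q+(D-m)_++\sqrt D}.
$$

*The lower bound uses thresholds $\alpha_j=0$, and it holds even with $\mathrm{OBL}_q$ in place of $\mathrm{RGF}_q$. The upper bound holds for all $1\le q\le D$.*

The two sides agree up to constants whenever $q+(D-m)_+\ge\sqrt{D\ell}$. Considering $m\le D/2$ and $m>D/2$ separately gives $\Gamma\lesssim\sqrt m$.

Positive thresholds limit the improvement further.

**Proposition 2.** (Proof in Appendix A.8) *If every threshold in (3) is at least $\alpha>0$, then*

$$
\mathrm{OPT}_q(K)\lesssim\Big(1+\frac{\log(2m)}{\alpha^2D}\Big)\mathrm{RGF}_q(K).
$$

So for polynomially many surrogates, each at least as good as a random direction ($\alpha^2\ge1/D$), covariance tuning is optimal up to $O(\log D)$.

## 5 Conclusion

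For convex priors, covariance tuning can be improved by a factor of at most order $\min\{\sqrt D,D/q\}$, and this factor is nearly attained once $q\ge c_0\ell$. We have not closed the remaining factor $\sqrt{\log\log D}$, or given matching constructions for smaller $q$. The results concern worst-case estimation of one gradient from exact queries. The constants are not optimized, and we make no empirical claim about particular networks.

## A Proofs

### A.1 Preliminaries

We use four published facts.

- **(F1)** [14] Let $z_i$ be independent, finitely supported random vectors with $\sum_i\mathbb Ez_iz_i^\top=\mathbf I$ and $\mathbb E\|z_i\|^2\le1$. Then $\|\sum_iz_iz_i^\top\|\le4$ with positive probability.
- **(F2)** [15] Let $X\in\mathbb R^n$ have independent coordinates with densities bounded by $M$. If $U$ has $k<n$ orthonormal rows, then the density of $UX$ is at most $(\sqrt2M)^k$ almost everywhere.
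- **(F3)** (Prékopa–Leindler; see [16]) If nonnegative measurable functions satisfy $h(\frac{x+x'}2)^2\ge h_1(x)h_2(x')$ for all $x,x'$, then $(\int h)^2\ge\int h_1\int h_2$.
- **(F4)** [16] A Gaussian with identity covariance, conditioned on a convex set of positive measure, has covariance at most $\mathbf I$.

A *transcript* $T$ is the sequence of answers to a deterministic adaptive query strategy.

**Lemma 1.** *For any random vector $g$ with finite second moment,*

$$
\mathrm{OPT}_q(K)\cdot\mathbb E\big[\|g\|^2\mathbf 1_{g\in K}\big]\le\sup_T\mathbb E\big\|\mathbb E[g\mid T]\big\|^2,
$$

*where $T$ ranges over transcripts of $q+1$ queries.*

*Proof.* Take an estimator with worst-case gain $\gamma$, and let $u$ be its normalized output, with $u=0$ if the output is zero. By (1), $\gamma\,\mathbb E[\|g\|^2\mathbf 1_{g\in K}]\le\mathbb E(u^\top g)^2$.

Fix the random seed and append the query $u$. Both $u$ and $u^\top g$ are now functions of $T$, so $u^\top g=u^\top\mathbb E[g\mid T]$. Apply Cauchy–Schwarz and average over the seed. ∎

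**Form of the posterior.** Consider $k<n$ queries to a vector $X\in\mathbb R^n$ with density $\phi$. Replacing a linearly dependent query by a new direction only adds information. Gram–Schmidt then makes the queries orthonormal without changing the information.

For answers $y\in\mathbb R^k$, let $U(y)$ be the resulting query matrix. The inputs that produce $y$ form the affine space $H_y=\{x:U(y)x=y\}$. Applying Fubini once per query gives $\int_{\mathbb R^n}F=\int_{\mathbb R^k}(\int_{H_y}F)\,dy$ for measurable $F\ge0$. Hence $T$ has density $y\mapsto\int_{H_y}\phi$, and the posterior is the normalized restriction of $\phi$ to $H_y$.

**The sphere.** If $\theta$ is uniform on the unit sphere of an $N$-dimensional subspace, then any transcript of $k$ queries satisfies

$$
\mathbb E\|\mathbb E[\theta\mid T]\|^2\le k/N. \tag{4}
$$

To see this, assume $k<N$ and orthonormalize the queries within the subspace. By induction, the unqueried component of $\theta$ is conditionally uniform on a centered sphere. So the posterior mean is the queried component, and the answers are distributed as the first $k$ coordinates of $\theta$.

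### A.2 Queries to a half-Gaussian vector

**Lemma 2.** *Let $\xi\in\mathbb R^n$ have independent coordinates distributed as $|N(0,1)|$. Let $T$ be a transcript of $k<n$ linearly independent queries, and put $r_i=\sqrt{\mathbb E[\xi_i^2\mid T]}$. Then*

$$
\sum_{i=1}^n\mathbb E(r_i-1)^2\le13k.
$$

*Proof.* We apply Maurey's use of the Prékopa–Leindler inequality [17] to parallel sections. Orthonormalize the queries. The density of $\xi$ is

$$
\phi(x)=(2/\pi)^{n/2}e^{-\|x\|^2/2}\mathbf 1_{x\ge0}.
$$

For a fixed matrix $U$ with $k$ orthonormal rows, put $p_U(y)=\int_{Ux=y}\phi$. Write $\mathbb E_y$ for the normalized integral against $\phi$ on this section. By (F2), $p_U^2\le(4/\pi)^k$ almost everywhere.

Fix a transcript $y$, and freeze $U=U(y)$ and the numbers $r_i$. For almost every transcript, $p_U(y)>0$ and all $r_i>0$. Define

$$
a(x)=\sum_i(1-r_i^{-1})x_i^2,\qquad b(x)=\sum_i(1-r_i)x_i^2.
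$$

Since $2x_ix_i'\le x_i^2/r_i+r_ix_i'^2$, we have $a(x)+b(x')\le\|x-x'\|^2$. The parallelogram identity therefore gives

$$
\phi\Big(\frac{x+x'}2\Big)^2\ge\phi(x)\phi(x')e^{\|x-x'\|^2/4}\ge\phi(x)e^{a(x)/4}\cdot\phi(x')e^{b(x')/4}.
$$

Identify the sections over $y$, $y'$ and $(y+y')/2$ with $\ker U$. Applying (F3) and then Jensen's inequality yields

$$
p_U\Big(\frac{y+y'}2\Big)^2\ge p_U(y)\,p_U(y')\exp\Big(\frac{\mathbb E_ya+\mathbb E_{y'}b}4\Big).
$$

Take logarithms and average over $y'\sim p_U$, with $U$ still frozen. We have $\mathbb E_ya=\sum_i(r_i^2-r_i)$, and the average of $\mathbb E_{y'}b$ is $\sum_i(1-r_i)$. The entropy of $p_U$ is at most $\frac k2\log(2\pi e)$, because its covariance is at most $\mathbf I$. Thus

$$
\frac14\sum_i(r_i-1)^2\le k\log\frac4\pi+\frac k2\log(2\pi e)-\log p_{U(y)}(y). \tag{5}
$$

The function $y\mapsto p_{U(y)}(y)$ is the density of $T$, so the last term of (5) averages to the differential entropy of $T$. Before each query, the posterior is a standard Gaussian on an affine space, restricted to a convex set. By (F4), each answer has conditional variance at most one. The chain rule then bounds the entropy of $T$ by $\frac k2\log(2\pi e)$.

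Averaging (5) gives $\sum_i\mathbb E(r_i-1)^2\le4k\log(8e)\le13k$. ∎

### A.3 Hiding the scales

Fix $p\in(0,1)$, and let $B=\log(1/p)$. Draw $\tau_1,\dots,\tau_n$ independently of each other and of $\xi$, with density

$$
\nu(t)=\frac{e^t}{e^B-1},\qquad0\le t\le B.
$$

Put $\sigma_i=e^{-2\tau_i}\le1$ and $w_i=\sigma_i\xi_i\ge0$. Direct integration gives $\mathbb E\sigma_i=p$ and $\mathbb E\sigma_i^2=p(1+p+p^2)/3$. Hence

$$
\operatorname{Var}(w_i)\ge\mathbb E[\sigma_i^2]\operatorname{Var}(\xi_i)\ge\frac p3\Big(1-\frac2\pi\Big)\ge\frac p9. \tag{6}
$$

**Lemma 3.** *Every transcript $T$ of $k<n$ queries to $w$ satisfies*

$$
\mathbb E\|\mathbb E[w\mid T]\|^2\le32np^2+2600k.
$$

*Proof.* We may take the queries to be orthonormal. Define

$$
r_i=\sqrt{\mathbb E[\xi_i^2\mid T,\tau]},\qquad d_i=|r_i-1|,\qquad\delta_i=\mathbb E[d_i^2\mid T,\tau_{-i}],
$$

where $\tau_{-i}$ omits coordinate $i$. Given $\tau$, the queries are linearly independent queries to $\xi$. Lemma 2 therefore gives $\sum_i\mathbb E\delta_i\le13k$.

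**Step 1: the likelihood.** Let $\phi_\tau$ be the density of $w$ given $\tau$. The likelihood of the transcript $y$ is $\Lambda(y,\tau)=\int_{H_y}\phi_\tau$. Neither $H_y$ nor the support of $\phi_\tau$ depends on $\tau$. So for almost every transcript, $\Lambda$ is positive for all $\tau$.

On the orthant,

$$
\partial_{\tau_i}\log\phi_\tau(w)=-2(w_i^2/\sigma_i^2-1).
$$

Gaussian decay permits differentiation under the integral, which gives $\partial_{\tau_i}\log\Lambda=-2(r_i^2-1)$.

Fix $i$, $T$ and $\tau_{-i}$. The conditional density of $\tau_i$ is $f\nu$, where $f$ is proportional to $\Lambda$. Regarding $r_i$ and $d_i$ as functions of $\tau_i$, we have

$$
\int f\nu=1,\qquad f'=-2(r_i^2-1)f,\qquad\int d_i^2f\nu=\delta_i.
$$

**Step 2: a Hardy inequality.** Let $h=(\sqrt f-\sqrt2)_+^2$, so that $h\le f$. Let $F$ be the distribution function of $\nu$, and note that $F\le\nu$.

By Markov's inequality, the closed set $\{f\le2\}$ has $\nu$-measure at least $1/2$. Its largest point $t_0$ satisfies $h(t_0)=0$ and $F(t_0)\ge1/2$. Integrating $h'$ from $t_0$ and using Fubini,

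$$
\int h\nu\le\int_0^{t_0}|h'|F+\int_{t_0}^B|h'|(1-F)\le\int|h'|\nu.
$$

Since $|r_i^2-1|\le2d_i+d_i^2$,

$$
|h'|=2\sqrt{hf}\,|r_i^2-1|\le4\sqrt{hf}\,d_i+2fd_i^2\le\frac h2+10fd_i^2.
$$

It follows that $\int h\nu\le20\delta_i$. Also $\int h\nu\le1$, so $\int h\nu\le\sqrt{20\delta_i}$.

**Step 3: the posterior mean.** We have $f\le4+2h$ and $\mathbb E[w_i\mid T,\tau]\le\sigma_ir_i\le\sigma_i+d_i$. Therefore

$$
0\le\mathbb E[w_i\mid T,\tau_{-i}]\le4p+2\int h\nu+\sqrt{\delta_i}\le4p+10\sqrt{\delta_i}.
$$

By Jensen's inequality, $\mathbb E(\mathbb E[w_i\mid T])^2\le32p^2+200\,\mathbb E\delta_i$. Summing over $i$ completes the proof. ∎

### A.4 Proof of Theorem 1

Write $\rho=\rho(K)\in[1/D,1]$. The set $\mathcal M=\operatorname{conv}\{gg^\top:g\in K,\ \|g\|=1\}$ is compact. By the minimax theorem,

$$
\rho=\min_{\Sigma\in\mathcal M}\lambda_{\max}(\Sigma).
$$

So there is a finitely supported distribution $\mu$ on unit vectors of $K$ whose second moment satisfies $\Sigma\preceq\rho\mathbf I$. Averaging $\|P_Eg\|^2$ over $\mu$ shows in passing that

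$$
\mathrm{OBL}_q(K)\le(q+1)\rho(K). \tag{7}
$$

Let $n=\lfloor1/\rho\rfloor\ge1/(2\rho)$. By the spectral theorem, $\mathbf I-n\Sigma$ is a sum of matrices $zz^\top$ with $\|z\|\le1$. Apply (F1) to these deterministic vectors together with $n$ independent samples from $\mu$. We obtain unit vectors $g_1,\dots,g_n\in K$ such that $V=[g_1,\dots,g_n]$ has $\|V\|^2\le4$.

Put $k=q+1$. If $k\ge n$, then $q\rho\ge1/4$, and the claim follows from $\mathrm{OPT}_q\le1$. Otherwise, take $w$ as in A.3 with $p=\sqrt{k/n}$, and set $g=Vw$. Since $K$ is a convex cone, $g\in K$. Independence and (6) give

$$
\mathbb E\|g\|^2\ge\sum_i\operatorname{Var}(w_i)\|g_i\|^2\ge np/9.
$$

Every linear query to $g$ is a linear query to $w$, and $\mathbb E[g\mid T]=V\,\mathbb E[w\mid T]$. By Lemmas 1 and 3,

$$
\mathrm{OPT}_q(K)\le\frac{36(32np^2+2600k)}{np}\lesssim\sqrt{\frac kn}\le2\sqrt{q\rho}.
$$

Finally, (2) gives $\mathrm{OPT}_q/\mathrm{RGF}_q\lesssim\sqrt{q/\mathrm{RGF}_q}\le\sqrt{2D}$. It also gives $\mathrm{OPT}_q/\mathrm{RGF}_q\le2D/q$. ∎

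### A.5 Proof of Proposition 1

Each trial makes at most $2t_*+3$ queries, and the trials can run in parallel. The choice of $S$ is invariant under scaling of $y$, so assume $\|y\|_1=1$. Fix $i$ with $y_i\ne0$. We show that one trial returns $i$ with probability $\gtrsim|y_i|$.

**Isolation** (following [13]). We have

$$
\Pr\Big(\max_{j\ne i}|z_j|>4\Big)\le\frac14,\qquad\mathbb E\sum_{j\ne i}z_j^2\mathbf 1_{|z_j|\le4}\le4\sum_j|y_j|=4.
$$

So $\sum_{j\ne i}z_j^2\le16$ with probability at least $1/2$. Independently, $|z_i|\ge4/\sqrt{\varepsilon_0}$ with probability $|y_i|\sqrt{\varepsilon_0}/4$. Thus, with probability $\gtrsim|y_i|$, the following condition holds at $t=0$:

$$
i\in J,\qquad\sum_{j\in J\setminus\{i\}}z_j^2\le\varepsilon_tz_i^2. \tag{8}
$$

**Shrinking** (following [10]). Suppose (8) holds before round $t$. By Chebyshev's inequality, the two bounds

$$
|a|\ge|z_i|/2,\qquad|b-h_ia|\le\eta_t|z_i|/2
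$$

hold except with probability $4\varepsilon_t+4\varepsilon_t/\eta_t^2$. In that case $i$ survives, and every other survivor lies in

$$
N=\{j\in J\setminus\{i\}:|h_j-h_i|\le2\eta_t\}.
$$

Each index belongs to $N$ with probability at most $4\eta_t$. By Markov's inequality, $\sum_{j\in N}z_j^2\le\varepsilon_{t+1}z_i^2$ except with probability $4\varepsilon_t^{1/8}$. So all these events hold, and (8) is preserved, except with probability $12\varepsilon_t^{1/8}$.

Choose $\varepsilon_0$ so that $\sum_{t\ge0}12\varepsilon_t^{1/8}\le1/4$. In the last round, $N$ is nonempty with probability at most $4\eta_{t_*}D\le1/4$. Conditional on isolation, the trial therefore returns $i$ with probability at least $1/2$.

**Repetition.** Over $r$ independent trials, $\Pr(i\in S)\gtrsim\min\{1,r|y_i|\}$. The coordinates with $|y_i|<\|y\|^2/2$ contribute at most half of $\|y\|^2$. Summing $y_i^2\Pr(i\in S)$ over the other coordinates proves the claim. ∎

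### A.6 Proof of Theorem 2

By changing signs, assume $s=\mathbf 1$.

**Oblivious estimators.** The cone contains every coordinate vector $e_i$, so $\rho(K_\beta)=1/D$. By (2) and (7), both $\mathrm{RGF}_q$ and $\mathrm{OBL}_q$ are of order $q/D$.

**Lower bound.** Query $s^\top g$, and run Algorithm 1 on $g$ with $r\asymp q/\ell$ trials. This fits the budget when $q\ge c_0\ell$. Output the projection of $g$ onto the span of $s$ and $\{e_i:i\in S\}$.

For a unit vector $g\in K_\beta$, put $\kappa=\|g\|_1^2$. By Proposition 1, the gain is at least a constant times

$$
\max\big\{\beta^2\kappa/D,\ \min\{1,r/\kappa\}\big\}\ge\beta\sqrt{r/D}.
$$

Here we used $r\le D$ when $\kappa\le r$, and the geometric mean otherwise. Uniform RGF achieves $q/(2D)$. The better of these two estimators gives the stated bound.

**Upper bound.** For $\beta>1/2$, apply Theorem 1. For $\beta\le1/2$, fix $2\le j\le D$. Let $\theta$ be uniform among the unit vectors that are supported on the first $j$ coordinates and have coordinate sum zero. Put

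$$
g=\theta+\frac{2\beta\sqrt j}D\mathbf 1.
$$

Then $s^\top g=2\beta\sqrt j$ and $\|g\|_1\le2\sqrt j$, so $g\in K_\beta$. Also $\|g\|\ge1$. Lemma 1 and (4) give

$$
\mathrm{OPT}_q(K_\beta)\le\frac{4\beta^2j}D+\frac{q+1}{j-1}.
$$

Choose $j=\min\{D,\lceil\sqrt{qD}/\beta\rceil\}$, with $j=D$ if $\beta=0$. The right side is then $\lesssim\beta\sqrt{q/D}+q/D$. ∎

### A.7 Proof of Theorem 3

**Upper bound.** By Theorem 1, it remains to prove $\Gamma\lesssim D/(D-m)$ for $m<D$.

Let $v_*$ be the point of minimum norm in the polyhedron $\{x:v_j^\top x\ge\alpha_j\text{ for all }j\}$. It lies in the span of the $v_j$. Every unit vector $g\in K$ belongs to this polyhedron, so $\|v_*\|\le1$ and $v_*^\top g\ge\|v_*\|^2$. Taking $\mathbf C=\bar v_*\bar v_*^\top$ when $v_*\ne0$, and using (2), we obtain for every $m$

$$
\mathrm{RGF}_q(K)\ge\max\{\|v_*\|^2,\ q/(2D)\}. \tag{9}
$$

For $m<D$, let $\theta$ be a uniform unit vector orthogonal to all the $v_j$. Then $g=v_*+\sqrt{1-\|v_*\|^2}\,\theta$ is a unit vector in $K$. By Lemma 1, (4) and (9),

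$$
\mathrm{OPT}_q(K)\le\|v_*\|^2+\frac{q+1}{D-m}\le\frac{5D}{D-m}\mathrm{RGF}_q(K).
$$

**Lower bound.** Constraints may be repeated, so assume $m\le D$. Write $g=(t,y,z)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^{D-m}$, and define

$$
K=\Big\{(t,y,z):\ y\ge0,\quad t\ge\sqrt{q/D}\sum_iy_i\Big\}.
$$

This cone has the form (3), with $m$ constraints and zero thresholds.

Let $e_0$ be the $t$ direction. For each of the other $D-1$ coordinate vectors $e_i$, the vector $g_i=e_i+\sqrt{q/D}\,e_0$ lies in $K$ and has norm at least one. Every subspace $E$ of dimension at most $q+1$ satisfies

$$
\frac1{D-1}\sum_i\|P_E\bar g_i\|^2\le\frac{2(q+1)}{D-1}+\frac{2q}D\le\frac{10q}D.
$$

Hence $\mathrm{OBL}_q(K)\le10q/D$.

Now consider the following estimator. It queries $t$, runs Algorithm 1 on $y$ with $r\asymp q/\ell$ trials and at most $q/3$ queries, and queries a uniformly random set of $\min\{D-m,\lfloor q/3\rfloor\}$ coordinates of $z$. It outputs the coordinates it has read, with zeros elsewhere.

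If $y\ne0$, put $\kappa=\|y\|_1^2/\|y\|^2$. Membership in $K$ gives $t^2\ge(q\kappa/D)\|y\|^2$. By Proposition 1,

$$
\frac{t^2}2+\mathbb E\|y_S\|^2\gtrsim\|y\|^2\Big(\frac{q\kappa}D+\min\{1,r/\kappa\}\Big)\gtrsim\|y\|^2\min\Big\{1,\frac q{\sqrt{D\ell}}\Big\}.
$$

The output also captures the remaining $t^2/2$, and an expected fraction $\gtrsim\min\{1,q/(D-m)\}$ of $\|z\|^2$. It is an orthogonal projection of $g$, so

$$
\mathrm{OPT}_q(K)\gtrsim\min\Big\{1,\ \frac q{\sqrt{D\ell}},\ \frac q{D-m}\Big\},
$$

where the last term is omitted if $m=D$. Dividing by $10q/D$ proves the claim. ∎

### A.8 Proof of Proposition 2

Take $v_*$ as in A.7. Put $\eta=\sqrt{2\log(2m)/D}$ and $b=2+\eta/\alpha$. If $b\|v_*\|>1/2$, then (9) gives $\mathrm{OPT}_q\le1\le4b^2\,\mathrm{RGF}_q$.

Otherwise, let $g=bv_*+\theta$, with $\theta$ uniform on the unit sphere of $\mathbb R^D$. Then $1/2\le\|g\|\le2$. The spherical cap bound gives $\Pr(v_j^\top\theta<-\eta)\le e^{-D\eta^2/2}=1/(2m)$. So with probability at least $1/2$,

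$$
v_j^\top g\ge b\alpha_j-\eta\ge2\alpha_j\ge\alpha_j\|g\|\qquad\text{for all }j,
$$

and hence $g\in K$. Lemma 1, (4) and (9) yield

$$
\frac18\mathrm{OPT}_q(K)\le b^2\|v_*\|^2+\frac{q+1}D\le(b^2+4)\,\mathrm{RGF}_q(K).
$$

Since $b^2\lesssim1+\log(2m)/(\alpha^2D)$, the claim follows in both cases. ∎
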